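\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\xopt}{\vx^\star}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{QuantileRK: A Short Proof of Convergence\\ under Corruption and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
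\maketitle

\begin{abstract}
QuantileRK is a Kaczmarz method for tall linear systems whose right-hand side carries a few arbitrary corruptions along with noise in every entry. Jarman and Needell showed that, for random matrices, it converges exponentially up to a horizon set by the noise. We give a short, self-contained proof. Each corrupted row that the method accepts is paired with an uncorrupted row whose residual is at least as large, after which one triangle inequality controls corruption and noise together. No estimate of the quantile and no case analysis are needed. The two random matrix bounds we use are proved in full, each by one union bound. We also show by example that the original density hypothesis has to be read as a condition on all directions, which is how the original proof uses it.
\end{abstract}

\section{Introduction}
Tomography, signal processing and regression all lead to linear systems with many more equations than unknowns. We consider a matrix $\mA \in \R^{m \times n}$ with unit rows $\va_1, \dots, \va_m$, and seek $\xopt$ from a damaged copy $\vb$ of $\mA\xopt$. The damage has two parts:
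\begin{itemize}
    \item \emph{corruption}, which is confined to a fraction $\beta$ of the entries but has no bound on its size, and
    \item \emph{noise}, a vector $\vr$ that may be nonzero everywhere.
\end{itemize}

The Randomized Kaczmarz (RK) method draws a row $i$ uniformly and sets
\[
\vx_{k+1} = \vx_k - (\ip{\va_i}{\vx_k} - b_i)\va_i .
\]
Its expected squared error decays exponentially for undamaged data \cite{SV}, and does so up to a horizon for noisy data \cite{N}. A single corrupted row, however, can throw the iterate arbitrarily far. Haddock, Needell, Rebrova and Swartworth \cite{HNRS} therefore introduced QuantileRK, which skips any row whose residual exceeds a quantile of the residuals. Jarman and Needell \cite{JN} proved that it tolerates corruption and noise simultaneously. Their theorem is our subject.

The proof in \cite{JN} applies the theorem of \cite{N} to one part of the accepted rows. On the other part it combines a bound on the quantile with an $\ell_1$ estimate from \cite{HNRS}. This produces a product of error and noise, which is handled by treating large and small errors separately. Steinerberger \cite{S} gave a deterministic analysis of the noiseless case, and related analyses cover noise \cite{ZWZ,CHP,BM}, averaging \cite{SR} and subsampling \cite{CLNY}. These also pass through a bound on the quantile. The closest statement to that of \cite{JN} is \cite[Theorem 5]{BM}, although its hypothesis forces $\beta < 1/n$. To apply any of the deterministic results to random matrices, one still needs a lower bound on the singular values of all large row submatrices. That bound is proved in \cite[Proposition 1]{HNRS} with a fine net, whose error is controlled by a separate theorem on $\norm{\mA}$.

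Here, we shorten both halves of the argument. A pairing of rows replaces the quantile bound, the $\ell_1$ estimate, the appeal to \cite{N} and the two cases. Passing to a vertex of a polytope gives the submatrix bound with no approximation error and no bound on $\norm{\mA}$.

The ingredients have precedents. The one-step identity \eqref{eq:step} is standard; see \cite{N} or the proof of \cite[Theorem 3]{W}. Steinerberger counts the uncorrupted rows above the quantile in \cite[Lemma 1]{S}, and suggests using the norms of small submatrices in \cite[\S3.3]{S}. Comparing selected corrupted rows with unselected clean ones, under two submatrix conditions like ours, underlies the analysis of hard thresholding by Bhatia, Jain and Kar \cite{BJK}. Bounding a singular value by counting small inner products is the small-ball method \cite{KM}, also used in \cite{HNRS}, and our union bound over vertices is a sample compression argument in the sense of Littlestone and Warmuth \cite{LW}.

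\section{Proposed Analysis}
\subsection{Preliminaries \& Notation}

We observe $\vb = \mA\xopt + \vb^C + \vr$, where $\vb^C$ has at most $\beta m$ nonzero entries. The corresponding rows are called \emph{corrupted}. We write $\ve_k = \vx_k - \xopt$, use a subscript $S \subseteq [m]$ for restriction to the rows in $S$, and use $\norm{\cdot}$ for the Euclidean and operator norms. For a fixed $q \in (0,1)$, the quantile $Q_q(\vx)$ is the $\lfloor qm \rfloor$th smallest of the $m$ numbers $|\ip{\va_i}{\vx} - b_i|$.

The rows of $\mA$ are independent random unit vectors satisfying the following for all $i$ and all unit $\vv \in \R^n$.

\smallskip
\noindent\textbf{Assumption 1.} $\E \exp(n\ip{\va_i}{\vv}^2/K^2) \leq 2$.

\smallskip
\noindent\textbf{Assumption 2.} $\Prob(\sqrt{n}\,|\ip{\va_i}{\vv}| \leq \delta) \leq p$, for some fixed $\delta > 0$ and $p < q$.
\smallskip

Assumption 1 is the subgaussian hypothesis of \cite{JN}, with centering and isotropy dropped. The second hypothesis of \cite{JN} is phrased as a bound $D\sqrt{n}$ on the density of each entry. It enters the proof there only through \cite[Lemma 2]{HNRS}, that is, through the inequality
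\begin{equation}\label{eq:density}
\Prob(\sqrt{n}\,|\ip{\va_i}{\vv}| \leq t) \leq 2\sqrt{2}\,Dt \qquad (t > 0)
\end{equation}
for all unit $\vv$. Assumption 2 is weaker than \eqref{eq:density}: take $p = q/2$ and $\delta = q/(6D)$. Some such directional condition is unavoidable, because the theorem is false if only the individual entries are constrained (Section~\ref{sec:direction}).

As in the proof in \cite{JN}, constants may depend on $q$ and on the parameters of the assumptions, but not on $m$ or $n$. The dependence on $q$ is also unavoidable (Section~\ref{sec:constants}).

We use three textbook facts \cite{V}.
\begin{itemize}
\item A sum of at most $m$ independent indicators exceeds its mean by more than $\theta m$ with probability at most $e^{-2\theta^2 m}$ (Hoeffding's inequality).
\item For $0 < t \leq M$, an $M$-element set has at most $(eM/t)^t$ subsets of size at most $t$.
\item There is a set $\mathcal{N}$ of at most $5^n$ unit vectors (a $1/2$-net) such that $\norm{\mathbf{M}} \leq 2\max_{\vv \in \mathcal{N}}\norm{\mathbf{M}\vv}$ for every matrix $\mathbf{M}$ with $n$ columns.
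\end{itemize}

\subsection{QuantileRK}

Algorithm~\ref{alg} is the method of \cite{HNRS} with the quantile taken over the full residual, which is the version analyzed in \cite{JN}. A row that passes the test in line~\ref{line:test} is called \emph{acceptable}.

\begin{algorithm}
\caption{QuantileRK($q$), started at $\vx_0$}\label{alg}
\begin{algorithmic}[1]
\For{$k = 0, 1, 2, \dots$}
\State draw $i$ uniformly from $[m]$
\If{$|\ip{\va_i}{\vx_k} - b_i| \leq Q_q(\vx_k)$}\label{line:test}
\State $\vx_{k+1} = \vx_k - (\ip{\va_i}{\vx_k} - b_i)\va_i$
\Else
\State $\vx_{k+1} = \vx_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The following is the main theorem of \cite{JN}, with explicit rate and horizon. Put
\[
\theta = (q-p)/4, \qquad \lambda = \theta\delta^2 .
\]

\begin{theorem}\label{thm:main}
Let $q \in (0,1)$ and let $\mA$ satisfy Assumptions 1 and 2. There are constants $c, c_0, C > 0$ such that, if $m \geq Cn$, the following holds with probability at least $1 - 2e^{-c_0 m}$. For all $\xopt$, $\vx_0$, $\vr$ and $\vb^C$ with $\beta \leq \min(cq, 1-q)$, and all $k \geq 0$,
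\begin{equation}\label{eq:main}
\E\norm{\ve_k}^2 \leq \left(1 - \frac{C_q}{n}\right)^k \norm{\ve_0}^2 + \frac{2n}{c_1}\norm{\vr}_\infty^2 ,
\end{equation}
where $C_q = \lambda/2$ and $c_1 = \lambda/3$.
\end{theorem}

\begin{remark}
The probability refers to $\mA$ and the expectation to the row draws. In particular, the corruption, the noise and the starting point may all be chosen with knowledge of $\mA$.
\end{remark}

\subsection{Proof of Main Result}

We first show that every large set of rows detects every direction.

\begin{lemma}\label{lem:large}
If $m \geq Cn$ with $C$ large enough, then with probability at least $1 - e^{-\theta^2 m}$,
\[
\norm{\mA_S\vv}^2 \geq \frac{\lambda m}{n}\norm{\vv}^2
\]
for all $\vv \in \R^n$ and all $S$ with $|S| \geq \lfloor qm \rfloor$.
\end{lemma}

\begin{proof}
Let $Z(\vv) = \{i : \sqrt{n}\,|\ip{\va_i}{\vv}| \leq \delta\}$. It suffices to show that
\begin{equation}\label{eq:count}
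|Z(\vv)| \leq (p + \theta)m + n
\end{equation}
for all unit $\vv$. Indeed, taking $C \geq 1/\theta$, the set $S$ then has at least $3\theta m - n - 1 \geq \theta m$ rows outside $Z(\vv)$, and each contributes at least $\delta^2/n$.

A unit vector $\vv$ lies in the polytope
\[
\{\vw \in [-1,1]^n : Z(\vw) \supseteq Z(\vv)\},
\]
so by convexity some vertex $\vw$ has $\norm{\vw} \geq 1$. If $\vv$ violates \eqref{eq:count}, so does $\vw$. Being a vertex, $\vw$ is the unique solution of some $n$ of the $2m + 2n$ equations
\[
\sqrt{n}\,\ip{\va_i}{\vw} = \pm\delta, \qquad w_j = \pm 1 .
\]

Now fix any $n$ of these equations, and condition on the at most $n$ rows that appear in them. If they have a unique solution $\vw$ and $\norm{\vw} \geq 1$, then the other rows fall in $Z(\vw) \subseteq Z(\vw/\norm{\vw})$ independently, each with probability at most $p$. By Hoeffding's inequality, $\vw$ violates \eqref{eq:count} with probability at most $e^{-2\theta^2 m}$. There are at most $(4em/n)^n$ choices of equations, and this is at most $e^{\theta^2 m}$ for large $C$.
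\end{proof}

Next, the usual net argument shows that small sets of rows carry little weight. Put $\mu = \lambda/(144K^2)$, and fix $\beta_0 \in (0,1)$ with $\beta_0\log(2e/\beta_0) \leq \mu$.

\begin{lemma}\label{lem:small}
If $\mu m \geq n\log 5$, then with probability at least $1 - e^{-\mu m}$,
\[
\norm{\mA_T}^2 \leq \frac{\lambda m}{12n} \quad \text{for all } T \text{ with } |T| \leq \beta_0 m .
\]
\end{lemma}

\begin{proof}
For fixed $T$ and $\vv \in \mathcal{N}$, independence and Assumption 1 give $\E\exp(n\norm{\mA_T\vv}^2/K^2) \leq 2^{|T|}$. By Markov's inequality,
\[
\Prob\left(\norm{\mA_T\vv}^2 > \frac{\lambda m}{48n}\right) \leq 2^{|T|}e^{-3\mu m}.
\]
The sum of these probabilities over $\vv$ and $T$ is at most $5^n(2e/\beta_0)^{\beta_0 m}e^{-3\mu m} \leq e^{-\mu m}$.
\end{proof}

The rest of the argument applies to any matrix with unit rows that satisfies these two bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
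Take $c = \min(\beta_0, (1-q)/2)$ and $c_0 = \min(\theta^2, \mu)$, take $C$ large enough for both lemmas, and fix $\mA$ satisfying their conclusions. Let $\vd = \vb^C + \vr$. Condition on $\vx_k$, write $\E_k$ for the conditional expectation, and let $S$ be the set of acceptable rows, so that $|S| \geq \lfloor qm \rfloor$. The residual of row $i$ is $\rho_i = \ip{\va_i}{\ve_k} - d_i$.

Drawing $i \in S$ gives
\[
\ve_{k+1} = (\ve_k - \ip{\va_i}{\ve_k}\va_i) + d_i\va_i ,
\]
a sum of two orthogonal vectors. Drawing $i \notin S$ changes nothing. Hence
\begin{equation}\label{eq:step}
\E_k\norm{\ve_{k+1}}^2 = \norm{\ve_k}^2 - \frac{\norm{\mA_S\ve_k}^2}{m} + \frac{\norm{\vd_S}^2}{m}.
\end{equation}

Let $B$ be the set of corrupted rows in $S$. At least $(1-q)m \geq 2\beta m$ rows $j$ have $|\rho_j| \geq Q_q(\vx_k)$, and at least $\beta m$ of these are uncorrupted. We may therefore give each $i \in B$ its own uncorrupted partner $i'$ with $|\rho_i| \leq |\rho_{i'}|$. Then
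\begin{align*}
|d_i| &\leq |\ip{\va_i}{\ve_k}| + |\rho_{i'}| \\
&\leq |\ip{\va_i}{\ve_k}| + |\ip{\va_{i'}}{\ve_k}| + \norm{\vr}_\infty .
\end{align*}
The other rows of $S$ have $|d_i| \leq \norm{\vr}_\infty$. Squaring and summing, with $B'$ the set of partners,
\begin{equation}\label{eq:damage}
\norm{\vd_S}^2 \leq 3\norm{\mA_B\ve_k}^2 + 3\norm{\mA_{B'}\ve_k}^2 + 3|S|\norm{\vr}_\infty^2 .
\end{equation}

Insert \eqref{eq:damage} into \eqref{eq:step}, and apply Lemma~\ref{lem:large} to $S$ and Lemma~\ref{lem:small} to $B$ and $B'$:
\[
\E_k\norm{\ve_{k+1}}^2 \leq \left(1 - \frac{\lambda}{2n}\right)\norm{\ve_k}^2 + 3\norm{\vr}_\infty^2 .
\]
The factor is positive, since Lemma~\ref{lem:large} forces $\lambda \leq n$ for unit rows. Iterating, the noise terms sum to at most $(6n/\lambda)\norm{\vr}_\infty^2$, which gives \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:ties}
The restriction $c \leq (1-q)/2$ serves only to allow ties at the quantile. The proof in \cite{JN} takes the acceptance probability to be exactly $q$. Suppose accordingly that $|S| = \lfloor qm \rfloor$, because ties are absent or are broken by some rule. For any $\beta \leq 1-q$, at least $\beta m$ rows are then rejected, and at most $\beta m - |B|$ of them are corrupted. Partners thus exist up to and including $\beta = 1-q$, and we may take $c = \beta_0$. Using $|S| \leq qm$ in \eqref{eq:damage} also improves $c_1$ to $\lambda/(3q)$. Under \eqref{eq:density} this gives
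\[
C_q = \frac{q^3}{576D^2}, \qquad c_1 = \frac{q^2}{864D^2}.
\]
\end{remark}

\section{Examples}

The examples below justify our reading of the hypotheses of \cite{JN}. They play no part in the proof.

\subsection{The Directional Assumption}\label{sec:direction}

Let $n = 2\ell \geq 6$ and $\va_i = (\vg_i, s_i\vg_i)/\sqrt{2}$, where the $\vg_i$ are uniform on the unit sphere of $\R^\ell$ and the $s_i$ are uniform signs, all independent. Then $\sqrt{n}\,\va_i$ is centered, isotropic and subgaussian with an absolute constant, and every entry of $\mA$ has density at most $\sqrt{n}$. Take $q < 1/2$, undamaged data, and $\ve_0 = (\vw, -\vw) \neq 0$. Every row with $s_i = 1$ has residual zero. With probability tending to one as $m \to \infty$, the quantile is therefore zero and the iterate never moves. So density bounds on individual entries imply neither \eqref{eq:density} nor \eqref{eq:main}. The later work \cite{LR} excludes such rows by requiring independent entries or log-concavity.

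In fact, for independent rows with a common fixed law, Assumption 2 is necessary apart from the borderline case $p = q$. Suppose that \eqref{eq:main} holds for some $C_q > 0$ with probability tending to one as $m \to \infty$. Take undamaged data, $k = 1$ and a unit vector $\ve_0 = \vv$. By \eqref{eq:step},
\[
C_q/n \leq \norm{\mA_S\vv}^2/m \leq Q_q(\vx_0)^2 .
\]
For any $\delta < \sqrt{C_q}$, fewer than $qm$ rows then satisfy $\sqrt{n}\,|\ip{\va_i}{\vv}| \leq \delta$. By the law of large numbers, a row satisfies this inequality with probability at most $q$.

\subsection{The Dependence on $q$}\label{sec:constants}

Let the rows be uniform on the unit sphere of $\R^3$, let $\norm{\ve_0} = 1$ and $q \leq 1/4$, and let $m \to \infty$. The numbers $u_i = \ip{\va_i}{\ve_0}$ are uniform on $[-1,1]$, and the following hold with probability tending to one.

With undamaged data, the first step lowers the expected squared error by $q^3/3 + o(1)$. Thus \eqref{eq:main} requires $C_q \leq q^3$.

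With noise $r_i = u_i$ when $|u_i| \leq 2q$ and $r_i = 0$ otherwise, more than $qm$ residuals vanish and the iterate never moves. Thus \eqref{eq:main} requires $c_1 \leq 24q^2$. Both constants in Remark~\ref{rem:ties} therefore have the best possible order in $q$.

Finally, take $\vr = 0$ and $\beta = 2q^2$. Corrupt the $\lfloor \beta m \rfloor$ rows with largest $|u_i|$ so that their residuals equal $-\operatorname{sign}(u_i)\,q/4$. These rows are acceptable and have $|u_i| \geq 1/2$, so drawing one raises the squared error by $\rho_i^2 - 2\rho_i u_i \geq q/4$. In expectation they add at least $q^3/2 - o(1)$, while the other rows remove at most $q^3/3 + o(1)$. The first step increases the expected squared error, so the theorem requires $c < 2q$.

\section{Conclusion and Future Work}

The convergence of QuantileRK on corrupted, noisy data follows from an exact one-step identity, a pairing of rows, and two elementary submatrix bounds. The pairing is chosen afresh at each step, so the same proof applies when the corruption and noise vary with $k$, as in \cite{CHP}, provided that $\beta$ and $\norm{\vr}_\infty$ are replaced by bounds valid at every step.

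We have treated only the full residual, as does the theorem of \cite{JN}. It would be interesting to know whether pairing also shortens the analysis of subsampled quantiles \cite{CLNY} or of averaged updates \cite{SR}.

\end{document}
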